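# A Superpolynomial Gap between One-Step and Two-Step Iteration Methods for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-step and two-step modulus-based matrix splitting methods are compared on vertical linear complementarity problems with the row $\mathcal W$-property, with splittings chosen independently of the source term. For every exponent $N$, we construct problems with arbitrarily large condition number $\kappa$ and $O_N(\log\kappa)$ system matrices that separate the two methods. Their rates are measured by the worst local convergence factor at positive nondegenerate solutions. The existing one-step method has factor at least $1-\kappa^{-N}$ for every splitting, even with memory, while the existing two-step method attains $1-c_N\kappa^{-2}$. We also give a two-step method with triangular sweeps that retains the auxiliary modulus variables. It converges globally on every row-$\mathcal W$ problem with $\ell$ system matrices, in a number of iterations polynomial in $\ell$ and $\kappa$ and independent of the dimension.

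**Keywords:** vertical linear complementarity problem; two-step splitting; modulus-based method; row $\mathcal W$-property; lower bound

## 1. Introduction

Given $A_1,\dots,A_\ell\in\mathbb R^{n\times n}$ and a source term $q=(q_1,\dots,q_\ell)$, the vertical linear complementarity problem (VLCP) [1] asks for $z\in\mathbb R^n$ with

$$w_j=A_jz+q_j\quad(j=1,\dots,\ell),\qquad \min\{z,w_1,\dots,w_\ell\}=0. \tag{1}$$

The case $\ell=1$ is the linear complementarity problem (LCP). Problem (1) is uniquely solvable for every $q$ exactly when $(I,A_1,\dots,A_\ell)$ has the row $\mathcal W$-property [2].

The modulus-based matrix splitting (MMS) method of Bai [3] was extended to the VLCP by Mezzadri [4]. Its two-step version (TMMS) is due to Zhang [5] for the LCP and to Song, Zheng, Lu and Vong [6] for the VLCP. Convergence theorems for these methods assume $H_+$-matrices, definiteness, or a spectral condition on the iteration; see the review [7]. Other kinds of methods cover all $P$-matrix LCPs, including path-following [8] and projection methods [9]. The experiments in [6] show time savings of up to 40% from the second splitting. They leave open whether a better single splitting could always do about as well.

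We show that it cannot. On a family of row-$\mathcal W$ problems, no MMS method has a local rate polynomial in the condition number, while a TMMS method does (Theorem 11). Here the splittings are fixed before $q$ is given, and rates are measured at positive nondegenerate solutions. We also give a two-step method on a larger modulus system with a global polynomial rate on the whole row-$\mathcal W$ class (Theorem 6). For the LCP, the TMMS method itself has this property (Corollary 7).

The closest lower bounds concern stationary methods for quadratic minimization [10,11]. Our use of a holomorphic transfer function follows the gain-margin approach of [11], in whose setting periodic schedules give no improvement. Advantages of periodic feedback are known in control theory [12]. Our global method uses half-steps of opposite sign to imitate a gradient step for the squared residual, as Shugart and Altschuler [13] did for smooth min-max problems. Triangular splittings of a skew-symmetric part appear in [14].

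Section 2 describes the methods, and Section 3 proves global convergence. Section 4 contains the separation, and Section 5 concludes.

We write $|\cdot|$ for the entrywise absolute value, $x^+=(|x|+x)/2$, and $\|\cdot\|$ for the Euclidean or spectral norm. Put $A_0=I$ and $q_0=0$, and let

$$\mathcal A=\Big\{\sum_{j=0}^{\ell}D_jA_j:\ D_j\ge0\text{ diagonal},\ \sum_{j=0}^\ell D_j=I\Big\}.$$

The row $\mathcal W$-property means that all matrices in $\mathcal A$ are nonsingular [2]. Dividing $(A_j,q_j)$ by a positive number does not change $z$, so we always normalize $\|\,|A_j|\,\|\le1$. The condition number is the error bound constant of [15],

$$\kappa=\max_{J\in\mathcal A}\|J^{-1}\|\ge1 .$$

## 2. New Method

We first write the existing methods in residual form. Let $\Omega$ be a positive diagonal matrix and let $\gamma>0$. The change of variables in [4] is

$$z=\frac{|x_1|+x_1}{\gamma},\qquad w_j=\frac{\Omega}{\gamma}\Big(\sum_{i=1}^j(|x_i|-x_i)+|x_{j+1}|+x_{j+1}\Big),\qquad x_{\ell+1}=0. \tag{2}$$

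Given $x=x_1$, the vectors $x_\ell,\dots,x_2$ are computed so that (1) and (2) give the same differences $w_{j-1}-w_j$ for $2\le j\le\ell$. The discrepancy between the two expressions for $w_j$ is then independent of $j$. Since (2) gives $\min_{j\ge1} w_j=\Omega(|x|-x)/\gamma$, this discrepancy is

$$R(x)=\min_{1\le j\le\ell}\Big\{A_j\frac{|x|+x}{\gamma}+q_j\Big\}-\frac{\Omega(|x|-x)}{\gamma}. \tag{3}$$

The equation that is split in [4,6] is $2^{\ell-1}\gamma R(x)=0$. Splittings $A_j=F_j-G_j$ enter only through

$$M=2^{\ell-1}\gamma\Big(2^{\ell-1}\Omega+\sum_{j=1}^{\ell-1}2^{\ell-j-1}F_j+F_\ell\Big)^{-1},$$

and every nonsingular $M$ arises in this way.

**Method 1 (MMS [4]).** Compute $x^{(k+1)}=x^{(k)}-MR(x^{(k)})$.

**Method 2 (TMMS [6]).** With $M^{(1)},M^{(2)}$ obtained from two families of splittings, compute

$$x^{(k+\frac12)}=x^{(k)}-M^{(1)}R(x^{(k)}),\qquad x^{(k+1)}=x^{(k+\frac12)}-M^{(2)}R(x^{(k+\frac12)}).$$

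The new method keeps all of $u=(x_1,\dots,x_\ell,z)$ as unknowns. With $w_j=A_jz+q_j$ and $x_{\ell+1}=0$, define

$$\Phi_1(u)=x_1^+-z,\qquad \Phi_{j+1}(u)=x_{j+1}^+-x_j+w_{j-1}-w_j\quad(j=1,\dots,\ell). \tag{4}$$

By backward induction, the last $\ell$ blocks vanish exactly when $x_j=w_{j-1}-\min\{w_j,\dots,w_\ell\}$ for all $j$. In that case $\Phi_1=-\min\{z,w_1,\dots,w_\ell\}$. Thus $\Phi(u)=0$ is equivalent to (1). Write

$$\Phi(u)=Cu+\Pi u^++b, \tag{5}$$

where $\Pi$ is the coordinate projection onto the first $\ell$ blocks.

**Method 3 (TMMS for the full modulus system).** Let $K_1$ and $K_2$ be the strictly lower and strictly upper triangular parts of $C-C^T$, so that $K_1+K_2=C-C^T$. For $\tau>0$, compute

$$\begin{cases}(\tau I+K_1)\big(u^{(k+\frac12)}-u^{(k)}\big)=-\Phi(u^{(k)}),\\[2pt] (-\tau I+K_2)\big(u^{(k+1)}-u^{(k+\frac12)}\big)=-\Phi(u^{(k+\frac12)}).\end{cases} \tag{6}$$

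An iteration consists of a forward and a backward sweep. Its cost is proportional to $\ell n$ plus the number of nonzero entries of the $A_j$.

## 3. Convergence Analysis

In this section, $\Theta$ denotes a diagonal matrix with $0\le\Theta\le\Pi$.

**Lemma 4.** *Assume the row $\mathcal W$-property. Put $\mu=5\sqrt\ell$ and $\sigma=1/(4(\ell+1)^{3/2}\kappa)$. Then $\|\,|C|\,\|\le\mu-1$, and*

$$\sigma\|v\|\le\|(C+\Theta)v\|\le\mu\|v\|\qquad\text{for all }\Theta\text{ and }v. \tag{7}$$

**Proof.** By (4), $\|\,|C|\,\|\le1+\sqrt{1+4\ell}\le\mu-1$, which also gives the upper bound.

Let $\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_\ell,0)$, $v=(x_1,\dots,x_\ell,z)$ and $r=(C+\Theta)v$. Define

$$y_j=A_jz+r_1+\dots+r_{j+1},\qquad m_\ell=y_\ell,\qquad m_{j-1}=(I-\Theta_j)y_{j-1}+\Theta_jm_j .$$

The last $\ell$ block equations give $x_j=y_{j-1}-m_j$ by backward induction. The first then gives $m_0=0$.

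Each $m_j$ is a componentwise convex combination of $y_j,\dots,y_\ell$. Hence $|Jz|\le\sum_i|r_i|$ for some $J\in\mathcal A$, and $\|z\|\le\kappa\sqrt{\ell+1}\,\|r\|$. Moreover,

$$|x_j|\le2\max_i|A_iz|+2\sum_i|r_i|,$$

so $\|x_j\|\le4(\ell+1)\kappa\|r\|$. Summing squares proves the lower bound. $\square$

**Lemma 5.** *Let $\Phi$ be any map of the form (5), with $\Pi$ a coordinate projection, and suppose (7) holds with $0<\sigma\le1\le\mu$. Let $K_1+K_2=C-C^T$, $\|K_1\|,\|K_2\|\le2\mu$ and $\tau\ge50\mu^2/\sigma$. Then $\Phi$ has a unique zero $u^*$, and for every $u^{(0)}$ the iteration (6) satisfies*

$$\|u^{(k)}-u^*\|\le\frac{2\mu}{\sigma}\Big(1-\frac{\sigma^2}{2\tau^2}\Big)^k\|u^{(0)}-u^*\|. \tag{8}$$

**Proof.** Put $h=1/\tau$ and $\delta=h\mu$, so that $h\le\delta\le\delta\mu\le\sigma/50$. With $\varphi=\Phi(u)$, define

$$d(u)=C^T\varphi+h^{-1}\Pi\big(u^+-(u-h\varphi)^+\big).$$

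Then $d(u)=(C+\Theta)^T\varphi$ for some $\Theta$, so $\sigma\|\varphi\|\le\|d(u)\|\le\mu\|\varphi\|$. Varying $\varphi$ and $u$ separately shows that $d$ is Lipschitz with constant $\mu^2+1/h\le2/h$.

Let $u=u^{(k)}$, $v=u^{(k+1)}-u$ and $y=(\tau I+K_1)^{-1}\varphi$. Since $K_1+K_2=C-C^T$, the two half-steps combine to

$$v=(-\tau I+K_2)^{-1}g(y),\qquad g(y)=C^Ty+\Pi\big(u^+-(u-y)^+\big).$$

The map $g$ is $\mu$-Lipschitz, and $g(h\varphi)=hd(u)$. The two inverses differ from $hI$ and $-hI$, respectively, by at most $3h\delta$ in norm. Therefore

$$v=-h^2(d(u)+e),\qquad \|e\|\le(6+9\delta)\delta\mu\|\varphi\|\le\tfrac17\|d(u)\|. \tag{9}$$

Now set

$$V(u)=\frac12\|\varphi\|^2+\sum_{i:\,\Pi_{ii}=1}\Big[\frac{(u_i^+)^2-((u_i-h\varphi_i)^+)^2}{2h}-u_i^+\varphi_i\Big].$$

The function $(t^+)^2/2$ is convex with a 1-Lipschitz derivative, so each bracket lies in $[-h\varphi_i^2/2,\,0]$. Thus

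$$\tfrac{1-h}{2}\|\varphi\|^2\le V(u)\le\tfrac12\|\varphi\|^2. \tag{10}$$

Along the segment from $u$ to $u+v$, the function $V$ is continuous and piecewise polynomial. In its derivative the terms containing $(u_i^+)'$ cancel, leaving

$$V'=d^Tv+\sum_{i:\,\Pi_{ii}=1}\big((u_i-h\varphi_i)^+-u_i^+\big)\varphi_i',$$

evaluated at the moving point. On this segment $\|\Phi\|\le2\|\Phi(u)\|$. The last sum is therefore at most $2\delta\|\Phi(u)\|\|v\|\le\|d(u)\|\|v\|/25$. Integrating and using (9), we get

$$V(u+v)-V(u)\le d(u)^Tv+\frac{\|v\|^2}{h}+\frac{\|d(u)\|\|v\|}{25}\le-\frac34h^2\|d(u)\|^2\le-\frac32h^2\sigma^2V(u).$$

By (10), $\|\Phi(u^{(k)})\|\le2(1-h^2\sigma^2/2)^k\|\Phi(u^{(0)})\|$.

Finally, $\Phi(u)-\Phi(u')=(C+\Theta)(u-u')$ for some $\Theta$. So (7) shows that the iterates form a Cauchy sequence, that their limit is the only zero, and that (8) holds. $\square$

**Theorem 6.** *Assume the row $\mathcal W$-property, and take $\mu,\sigma$ from Lemma 4. For every $\tau\ge50\mu^2/\sigma$, every $q$ and every initial vector, Method 3 converges to the solution and satisfies (8). For $\tau=50\mu^2/\sigma$, the error is reduced by a factor $\epsilon\in(0,\frac12)$ within*

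$$O\big(\ell^8\kappa^4\log(\ell\kappa/\epsilon)\big)$$

*iterations, independently of $n$.*

**Proof.** We have $\|K_t\|\le\|\,|C-C^T|\,\|\le2\mu$ and $\mu/\sigma=O(\ell^2\kappa)$. Apply Lemmas 4 and 5. $\square$

**Corollary 7.** *Let $\ell=1$ and let $A=A_1$ be a $P$-matrix. For suitable splittings, independent of $q$, Method 2 converges globally and needs $O(\kappa^4\log(\kappa/\epsilon))$ iterations.*

**Proof.** Take $\Omega=2I$, $\gamma=2$ and $B=A-2I$. Then $B^{-1}R(x)=Cx+x^++B^{-1}q$, where $C=2B^{-1}$ has norm at most 2. With $\Theta'=\Theta(2I-\Theta)^{-1}$,

$$C+\Theta=B^{-1}\big(I+(A-I)\Theta'\big)(2I-\Theta).$$

The middle factor has inverse $I-(A-I)(I+\Theta'(A-I))^{-1}\Theta'$, of norm at most $3\kappa$. So (7) holds with $\Pi=I$, $\mu=3$ and $\sigma=1/(9\kappa)$.

Apply Lemma 5 with $K_1=0$, $K_2=C-C^T$ and $\tau=4050\kappa$. The resulting iteration is Method 2 with $M^{(1)}=(\tau B)^{-1}$ and $M^{(2)}=(K_2-\tau I)^{-1}B^{-1}$. $\square$

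**Remark 8.** Theorem 6 assumes only what unique solvability for all $q$ requires. It uses none of the $H_+$, ordering or common-scaling hypotheses of [6]. We do not claim that its exponents are optimal.

## 4. Separating Examples

By a *one-step method* we mean any stationary iteration

$$x^{(k+1)}=\sum_{j=0}^{d}\big(B_jx^{(k-j)}-M_jR(x^{(k-j)})\big),\qquad\sum_{j=0}^dB_j=I. \tag{11}$$

The memory $d$, the real matrices $B_j,M_j$, and $\Omega,\gamma$ may depend arbitrarily on $A_1,\dots,A_\ell$, but not on $q$. This includes Method 1 with any splitting, with or without relaxation and momentum.

Call $q$ *regular* if the solution has $z>0$ and, in each component, exactly one of $w_1,\dots,w_\ell$ vanishes. Near the corresponding zero $x^*$ of $R$ we have $R(x)=\frac2\gamma J(x-x^*)$. Here $J$ is a *row representative*: its $i$th row is the $i$th row of one of $A_1,\dots,A_\ell$. Every row representative occurs for some regular $q$.

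The *local factor* of a method is the infimum of the $\rho>0$ with the following property. For each regular $q$ there is a constant $c_q$ such that

$$\|x^{(k)}-x^*\|\le c_q\rho^k\max_{0\le j\le d}\|x^{(-j)}-x^*\|\qquad(k\ge0)$$

for all initial vectors sufficiently near $x^*$. For Method 2 we take $d=0$.

For fixed $k$ and small initial errors, the first $k$ iterations are linear. Hence the local factor is at least the largest spectral radius of the linearized iterations. It equals that number whenever the latter is less than one.

### 4.1. Construction and Main Theorem

Let $\Sigma=\{s\in\mathbb C:|\operatorname{Im}s|<2\}$.

**Lemma 9.** *There is an absolute constant $\beta\ge3$ such that the following hold for every holomorphic $g:\Sigma\to\mathbb C$.*

*(a) If $g$ omits two values $a\ne b$, $s_0$ is real, and $|g(s_0)-a|\le2|b-a|$, then $|g(s)-a|\le\frac\beta3|b-a|$ for $|s-s_0|\le1$.*

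*(b) If $g$ is real on $\mathbb R$, omits $\pm1$, and $|g(0)|<1$, then $|g(s)|\le\beta$ for $|\operatorname{Im}s|\le1$.*

**Proof.** Part (a) is Schottky's theorem [16, Chapter XII]. In (b), continuity gives $|g|<1$ on $\mathbb R$, so (a) applies at every real point. $\square$

**Example 10.** For integers $p\ge2$ and $L\ge p^7$, set

$$\varepsilon=8^{-L},\qquad\lambda=\frac1{40p},\qquad\omega=\frac{\lambda^2}{8\beta^3},\qquad\eta=\frac{\omega^2}9,\qquad\Gamma=2\Big(\frac2\eta\Big)^p.$$

Let $r$ be the least integer with $(1+\eta)^r>32\beta\Gamma$, and let $m=\lceil10^5\beta^4p\,\Gamma^24^r\rceil$.

Take the complete $m$-ary tree of depth $p$. Each node $c$ other than the root carries two *main variables* $v_c,v_c'$. Put

$$\bar v_c=\frac{v_c+v_c'}2,\qquad\tilde v_c=\frac{v_c-v_c'}2 .$$

Number the main variables $x_1,\dots,x_{n/2}$, and give each $x_i$ a *companion variable* $\hat x_i$. From now on, subscripts on $x$ denote coordinates, and matrix rows are written as linear forms.

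Let $x_i$ belong to a child of the node $b$. A *link* of $x_i$ is one of the forms

- $0$;
- $\pm\tilde v_b$, if $b$ is not the root;
- $(1-\eta)(\bar v_a\pm x_l)$, where $a$ is a child of $b$ and $x_l$ belongs to a child of $a$.

A *perturbation* is $0$ or $\pm x_l/(2\Gamma)$ for any main variable $x_l$. Put $t_j=1/(1+2^j)$ and $\psi_{jk}=k2^j\varepsilon$. The rows available to $x_i$ are:

1. $x_i-\nu-\xi$;
2. $t_j(x_i-\nu-\xi)+(1-t_j)\psi_{jk}\hat x_i$;
3. $t_0x_i$, $\ t_jx_i$, and $t_{j-1}x_i+(1-t_{j-1})\psi_{jk}\hat x_i$.

Here $\nu$ is any link of $x_i$, $\xi$ is any perturbation, $1\le j\le3L$ and $k\in\{1,2\}$. The only row available to a companion is $\hat x_i$.

Let $\ell$ be the largest number of rows available to one variable. List these rows, with repetitions as needed, in matrices $\widetilde A_1,\dots,\widetilde A_\ell$, and put $A_j=\widetilde A_j/(6\sqrt n)$. Each listed row has 1-norm at most 6, so $\|\,|A_j|\,\|\le1$.

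**Theorem 11.** *There are absolute constants $c>0$ and $p_0$ with the following property. For $p\ge p_0$ and $L\ge p^7$, Example 10 has the row $\mathcal W$-property, $n$ depends only on $p$, $\ell=O(n^2L)$, and*

$$n,\ell\le8^L\le\kappa\le16^L.$$

*Moreover, for every $\Omega$ and $\gamma$:*

*(I) Every one-step method (11) has local factor at least $1-\kappa^{-cp}$.*

*(II) For suitable splittings, Method 2 has local factor at most $1-c_p\kappa^{-2}$, where $c_p>0$ depends only on $p$.*

The proof occupies the rest of this section. The parameters satisfy $\log\Gamma=O(p\log p)$, $r=O(p^5\log p)$ and $\log n=O(p^6\log p)$. Counting rows gives $\ell=O(n^2L)$. So for large $p$,

$$n,\ell\le8^L,\qquad72n\Gamma\le2^L,\qquad5\beta^2\Gamma\,2^{-L}\le\frac1{128\beta\Gamma}. \tag{12}$$

**Lemma 12.** *Let each row $i$ of $N$ be a convex combination of links of $x_i$. Then $\|(I-N)^{-1}\|_\infty\le\Gamma$. Example 10 has the row $\mathcal W$-property, and $1/\varepsilon\le\kappa\le72n\Gamma/\varepsilon$.*

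**Proof.** Let $x=Nx+y$, with $x$ real and $\|y\|_\infty\le1$. For a node $b$ at distance $h\ge1$ from the leaves, let $X_b$ be the largest $|x_i|$ at its children. With $\tilde v_b=0$ at the root, we claim that

$$X_b\le|\tilde v_b|+(2/\eta)^h.$$

This is clear for $h=1$. For $h>1$, the induction hypothesis and the identity $|\bar v_a|+|\tilde v_a|=\max\{|v_a|,|v_a'|\}$ give

$$X_b\le1+\max\big\{|\tilde v_b|,\ (1-\eta)\big(X_b+(2/\eta)^{h-1}\big)\big\},$$

which implies the claim. Descending from the root gives $\|x\|_\infty\le\Gamma$. This proves that $I-N$ is nonsingular, with the stated bound.

A convex combination of the rows available to $x_i$ has the form $t(x_i-\nu-\xi)+\psi\hat x_i$. Here $\varepsilon/2\le t\le1$, $0\le\psi\le2$, and $\nu,\xi$ are convex combinations of links and perturbations. If $E$ collects the forms $\xi$, then $\|(I-N-E)^{-1}\|_\infty\le2\Gamma$. So the full matrix has an inverse of $\infty$-norm at most $12\Gamma/\varepsilon$.

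Each row of a matrix in $\mathcal A$ is such a combination multiplied by a number at least $1/(6\sqrt n)$. This gives nonsingularity and the upper bound on $\kappa$. The rows $t_{3L}x_i$ give the lower bound. $\square$

Below, $J$ is a row representative of the unscaled matrices $\widetilde A_j$, and the factor $1/(3\gamma\sqrt n)$ is absorbed into the method. In main and companion variables,

$$J=\begin{pmatrix}B&\Psi\\0&I\end{pmatrix},\qquad B=T(I-N-E), \tag{13}$$

with $T$ and $\Psi$ diagonal.

### 4.2. The Two-Step Bound

**Proof of Theorem 11 (II).** Let $(x,\hat x)$ be the current error and $(y,\hat y)=J(x,\hat x)$ the current residual. For $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^{n/2})$, use the half-steps

$$\text{first: }\ \hat x\leftarrow\hat x+y;\qquad\quad\text{second: }\ x\leftarrow x-D\big(y-(1-\varepsilon)\hat y\big),\quad\hat x\leftarrow\hat x-\hat y .$$

Every iteration ends with $\hat x=0$. From such a point it maps $x$ to $(I-D(\varepsilon I+\Psi)B)x$. Note that

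$$(\varepsilon I+\Psi)B=W(I-N-E),\qquad W=(\varepsilon I+\Psi)T.$$

For a row of type 1, $W_{ii}=\varepsilon$. For type 2, $W_{ii}=\varepsilon(t_j+k(1-t_j)^2)\in[\varepsilon/2,2\varepsilon]$. Rows of type 3 give diagonal rows of $W(I-N-E)$ with $W_{ii}\in[\varepsilon^2/2,1]$, so they contribute the eigenvalues $\delta^iW_{ii}$ to $DW(I-N-E)$.

The remaining eigenvalues are $\varepsilon$ times those of a principal submatrix of $DX$. Here $X=W'(I-N-E)$, with $W'$ diagonal and $\frac12I\le W'\le2I$. These matrices $X$ form a compact set depending only on $p$. Their principal minors are positive, because replacing rows of $I-N-E$ by unit rows stays within a convex set of nonsingular matrices containing $I$.

We now use the scaling argument of Fisher and Fuller [17]. For an index set $i_1<\dots<i_a$, the sum of the $j\times j$ principal minors of the corresponding submatrix of $DX$ is

$$\delta^{i_1+\dots+i_j}(\mu_j+O(\delta)),$$

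where $\mu_j$ lies between positive constants depending only on $p$. Put $i_0=0$. For small $\delta=\delta(p)$, the term with this coefficient dominates the characteristic polynomial at $\delta^{i_j+1/2}$, for each $j=0,\dots,a$. The signs alternate, so all $a$ eigenvalues lie in $(\delta^{n},1)$.

The spectral radius of the two-step iteration is therefore at most $1-\delta^n\varepsilon^2/2$ for every $J$. There are finitely many $J$, so a small perturbation makes $M^{(1)}$ and $M^{(2)}$ nonsingular while keeping the bound $1-\delta^n\varepsilon^2/4$. Since $\varepsilon\ge1/\kappa$, (II) follows. $\square$

### 4.3. The One-Step Bound

Suppose that (11) has local factor less than $\rho<1$. Put

$$P(\zeta)=I-\sum_jB_j\zeta^{j+1},\qquad Q(\zeta)=\sum_jM_j\zeta^{j+1}.$$

Then $\det(P+QJ)\ne0$ for $|\zeta|<1/\rho$ and every representative $J$, including $J=I$. So $\mathcal G=(P+Q)^{-1}Q$ is holomorphic in this disc and real on its real diameter. It satisfies

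$$\det(I+(J-I)\mathcal G)\ne0,\qquad \mathcal G|_{\zeta=1}=I,\qquad\mathcal G|_{\zeta=0}=0.$$

We regard $\mathcal G$ as a function on $\Sigma$ by substituting

$$\zeta=\frac1\rho\tanh\frac{\pi(s^*-s)}8,\qquad s^*=\frac4\pi\log\frac{1+\rho}{1-\rho}. \tag{14}$$

As the real variable $s$, which we call time, goes from $0$ to $s^*$, the matrix $\mathcal G$ goes from $I$ to $0$. We show that each level of the tree delays this passage by a time proportional to $L$.

Let $G$ be the main block of $\mathcal G$, let $Y$ be its block with companion rows and main columns, and put $S=I-G$. Then $S(0)=Y(0)=0$ and $S(s^*)=I$. A single subscript on these matrices denotes a row. Substituting (13) and dividing row $i$ by $T_{ii}$ gives

$$\det\big(I+Z-(N+E)G\big)\ne0\quad\text{on }\Sigma. \tag{15}$$

Here $Z_i=0$ for a row of type 1. For type 2, $Z_i$ equals

$$Z_i^{jk}=2^jS_i+k4^j\varepsilon Y_i .$$

For type 3, $Z_i$ equals $2^jS_i$ with $0\le j\le3L$, or $Z_i^{jk}/2$. Put

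$$f_i=S_{ii}+2\varepsilon,\qquad\chi_i^{jk}=2^jS_{ii}+k4^j\varepsilon Y_{ii}.$$

**Lemma 13.** *Let $s_0$ be real and $|s-s_0|\le1$.*

*(a) We have $f_i(s_0)>\varepsilon$. If $f_i(s_0)\le\frac12$, then $|f_i'(s_0)|\le\beta f_i(s_0)$ and $\|S_i(s)\|_1\le5\beta^2\Gamma f_i(s_0)$.*

*(b) If $|\chi_i^{jk}(s_0)|\le1$, then $|\chi_i^{jk}(s)|\le\beta$ and $|1+\chi_i^{jk}(s)|\le\beta$. If also $f_i(s_0)\le2^{-L}$, then $\|Z_i^{jk}(s)\|_1\le9\beta^2\Gamma$.*

*(c) Let $V$ be a set of main variables. Give each a row of type 1 or 2 whose link involves only $V$. Then $H=I+Z_{VV}-N_{VV}G_{VV}$ is nonsingular at $s$, and $\|G_{VV}H^{-1}\|_\infty\le4\beta\Gamma$ there.*

**Proof.** We use the inequality $\|y\|_1\le2\max_\theta|y\theta|$ for a complex row $y$, where $\theta$ ranges over sign vectors.

First take all rows except row $i$ to be unit rows in (15). This shows that $S_{ii}$ omits $-2^{-j}$ for $0\le j\le3L$, and that $\chi_i^{jk}$ omits $-1$ and $-2$. Lemma 9(a) gives the first assertion of (b), and continuity gives $f_i>\varepsilon$ on $\mathbb R$.

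The function $f_i$ omits $0$ and the numbers $-(2^j-2)\varepsilon$ for $2\le j\le3L$. If $f_i(s_0)\le\frac12$, one of these numbers has modulus between $f_i(s_0)$ and $3f_i(s_0)$. Hence $|f_i(s)|\le\beta f_i(s_0)$, and Cauchy's estimate bounds $f_i'(s_0)$.

Next give $x_i$ a row without link or perturbation. Give every other $x_l$ the row $x_l-\theta_lx_i/(2\Gamma)$ with $\theta_l=\pm1$, and put $\theta_i=0$. The determinant in (15) equals

$$1+Z_{ii}+\frac{\big((1+Z_{ii})S_i+G_{ii}Z_i\big)\theta}{2\Gamma}.$$

Since $-\theta$ is also allowed, the last term divided by $1+Z_{ii}$ omits $\pm1$. It vanishes at $0$, so Lemma 9(b) yields

$$\sum_{l\ne i}\big|(1+Z_{ii})S_{il}+G_{ii}Z_{il}\big|\le4\beta\Gamma|1+Z_{ii}|. \tag{16}$$

For $Z_i=S_i/(2\varepsilon)$, this gives $\sum_{l\ne i}|S_{il}|\le4\beta\Gamma|f_i|$. Together with $|S_{ii}(s)|\le(\beta+2)f_i(s_0)$, it proves (a). If $f_i(s_0)\le2^{-L}$, then (a) and (12) give $\|S_i(s)\|_1\le\frac12$, so $|G_{ii}(s)|\ge\frac12$. Now (16) with $Z_i=Z_i^{jk}$ completes (b).

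For (c), take unit rows outside $V$. With $E=0$, the determinant in (15) is $\det H$. Fix $l\in V$ and add the perturbation $\theta_ix_l/(2\Gamma)$ in each row $i\in V$. The determinant becomes

$$\det H\cdot\Big(1-\frac{(G_{VV}H^{-1}\theta)_l}{2\Gamma}\Big).$$

The fraction omits $\pm1$, and its modulus at $0$ is at most $\frac12$ by Lemma 12. Apply Lemma 9(b). $\square$

Put $\Delta=L\log2/\beta$. By Lemma 13(a), $f_i$ needs time at least $\Delta$ to rise from $2^{-2L}$ to $2^{-L}$. Call a non-leaf node *intact until $t$* if $f_i\le2^{-L}$ on $[0,t]$ for all main variables at its children. Since $f_i(0)=2\varepsilon<2^{-2L}$, the root is intact until $\Delta$.

**Lemma 14.** *Let $1\le h\le p-1$. If a node $b$ of depth $h-1$ is intact until $h\Delta$, then one of its children is intact until $(h+1)\Delta$.*

**Proof.** Suppose not. Then for each child $c$ of $b$ there is a variable $x_{i(c)}$, at a child of $c$, such that $f_{i(c)}$ first reaches $2^{-2L}$ at a time $s_c\le h\Delta$. We construct a representative that violates Lemma 13(c).

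*Step 1. Many of these variables change at the same time.* Fix $c$, write $i=i(c)$, and set

$$g_j=2^j|S_{ii}|+4^j\varepsilon|Y_{ii}|,\qquad I_j=\{s\in[0,s_c]:\tfrac14<g_j(s)<\tfrac12\}.$$

The sets $I_j$ are disjoint because $g_{j+1}\ge2g_j$. On $I_j$ we have $|\chi_i^{jk}|\le1$, so $|(\chi_i^{jk})'|\le\beta$ by Lemma 13(b) and Cauchy's estimate. The identities

$$2^jS_{ii}=2\chi_i^{j1}-\chi_i^{j2},\qquad4^j\varepsilon Y_{ii}=\chi_i^{j2}-\chi_i^{j1}$$

give $|g_j'|\le5\max_k|(\chi_i^{jk})'|$ almost everywhere. For $2L\le j\le3L$ we have $g_j(0)=0$ and $g_j(s_c)\ge\frac12$. Hence

$$\sum_{j=2L}^{3L}\int_{I_j}\max_k|(\chi_i^{jk})'|\,ds\ge\frac L{20}.$$

Since $s_c\le pL$, points where the integrand is below $\lambda$ contribute at most $L/40$. So the times in $[0,s_c]$ at which

$$|\chi_i^{jk}|\le1\quad\text{and}\quad|(\chi_i^{jk})'|\ge\lambda\qquad\text{for some }j,k \tag{17}$$

have measure at least $L/(40\beta)$.

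By averaging, some $s_0\in[0,h\Delta]$ is such a time for at least $m/(40\beta p)$ children $c$. Keep only these children. For each, fix $j,k$ as in (17) and abbreviate $\chi_c=\chi_{i(c)}^{jk}$ and $Z_c=Z_{i(c)}^{jk}$.

Let $s_1=s_0+\mathrm iy$ with $y=\lambda/(4\beta)$. Taylor's formula and Cauchy's estimates give

$$|\operatorname{Im}\chi_c(s_1)|\ge\lambda y-2\beta y^2=\frac{\lambda^2}{8\beta}.$$

Therefore $a_c=1/(1+\chi_c(s_1))$ satisfies

$$|\operatorname{Im}a_c|\ge\omega. \tag{18}$$

From now on, all functions are evaluated at $s_1$.

*Step 2. Selection of weakly interacting children.* The sets $V_c=\{v_c,v_c',x_{i(c)}\}$ are disjoint. Draw an arrow from $c$ to $c'\ne c$ if the restriction of $Z_c$ to $V_{c'}$ has 1-norm greater than $1/(64\beta\Gamma2^r)$. By Lemma 13(b), each out-degree is at most $d_0=576\beta^3\Gamma^22^r$.

The underlying graph has average degree at most $2d_0$. By Turán's bound it has an independent set of size at least

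$$\frac{m}{40\beta p\,(2d_0+1)}\ge2^r.$$

Take $2^r-1$ of its members and arrange them as a complete binary tree with $r$ levels. Let $V$ be the union of their sets $V_c$.

For signs $\theta_c$ to be chosen below, assign rows without perturbations as follows.

- The variable $x_{i(c)}$ gets the type 2 row with the indices $j,k$ from Step 1 and the link $\theta_c\tilde v_c$. Put $o_c=\bar v_c+\theta_cx_{i(c)}$.
- If $c$ has successors $c_1,c_2$ in the binary tree, then $v_c$ and $v_c'$ get type 1 rows with links $(1-\eta)o_{c_1}$ and $(1-\eta)o_{c_2}$, respectively.
- If $c$ is at the bottom of the binary tree, then $v_c$ and $v_c'$ get unit rows.

Every variable in $V$ has $f_i(s_0)\le2^{-L}$. By Lemma 13(a) and (12), $\|S_{VV}\|_\infty\le1/(128\beta\Gamma)$. Hence $\|G_{VV}^{-1}\|_\infty\le2$, and Lemma 13(c) gives $\|H^{-1}\|_\infty\le8\beta\Gamma$.

Let $Z^0$ be obtained from $Z_{VV}$ by restricting each row $Z_c$ to its own set $V_c$, and put $H_0=I-N_{VV}+Z^0$. Since $\|N_{VV}\|_\infty\le2$,

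$$\|H-H_0\|_\infty\le\|Z_{VV}-Z^0\|_\infty+2\|S_{VV}\|_\infty\le\frac1{32\beta\Gamma}.$$

Thus $H_0$ is nonsingular for every choice of signs, and

$$\|H_0^{-1}\|_\infty\le16\beta\Gamma. \tag{19}$$

*Step 3. Amplification.* Consider $H_0x=e$, where $e$ has entries of modulus one at the variables $v_c,v_c'$ of the bottom level and vanishes elsewhere. Let $\pi_c,\pi_c'$ be the entries of $Z_c$ at $v_c,v_c'$. The equation for $x_{i(c)}$ gives $o_c=\alpha_cv_c+\alpha_c'v_c'$, where

$$\alpha_c=\frac{1+a_c}2-\theta_ca_c\pi_c,\qquad\alpha_c'=\frac{1-a_c}2-\theta_ca_c\pi_c'.$$

By convexity and (18), one of the two signs $\theta_c$ gives

$$|\alpha_c|+|\alpha_c'|\ge\frac{|1+a_c|+|1-a_c|}2\ge\sqrt{1+\omega^2}\ge1+3\eta .$$

Choose that sign for each $c$.

At the top of the binary tree, $o_c$ is a sum with one term for each nonzero entry of $e$. Its coefficient is $(1-\eta)^{r-1}$ times the product of the numbers $\alpha$ or $\alpha'$ along the corresponding path. Choose the phases of $e$ so that all terms are nonnegative. Then

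$$|o_c|\ge(1-\eta)^{r-1}(1+3\eta)^r\ge(1+\eta)^r>32\beta\Gamma .$$

But (19) gives $|o_c|\le2\|x\|_\infty\le32\beta\Gamma$, a contradiction. $\square$

**Proof of Theorem 11 (I).** By Lemma 14 and induction, some node of depth $p-1$ is intact until $p\Delta$. Since $f_i(s^*)>1$ for all $i$, we have $s^*>p\Delta$. Lemma 12 and (12) give $8^L\le\kappa\le16^L$. By (14), for large $p$,

$$1-\rho\le2e^{-\pi s^*/4}\le2^{\,1-\pi pL/(4\beta)}\le2^{-pL/(2\beta)}\le\kappa^{-p/(8\beta)}.$$

Letting $\rho$ decrease to the local factor proves (I) with $c=1/(8\beta)$. $\square$

**Remark 15.** For fixed $p$ and $L\to\infty$, Theorem 11 separates Methods 1 and 2 by an arbitrarily high power of $\kappa$, with $\ell=O_p(\log\kappa)$. For $L=p^7$, every one-step method with local factor $\rho<1$ satisfies

$$\frac1{1-\rho}\ge\exp\big(c'(\log\kappa)^{8/7}\big)$$

for an absolute constant $c'>0$. Since $n,\ell\le\kappa$, this exceeds every polynomial in $n$, $\ell$ and $\kappa$. On the same problems, Method 3 converges for every source term and every initial vector in $O(\kappa^{12}\log(\kappa/\epsilon))$ iterations.

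## 5. Concluding Remarks

On row-$\mathcal W$ problems, a second splitting can improve the worst local rate by an arbitrarily high power of the condition number. No choice of a single splitting, parameter matrix or stationary memory makes up the difference. When the auxiliary variables are retained, two triangular sweeps give a global polynomial rate on the entire class.

The separating examples are large, lie outside the $H_+$ class, and have $\ell$ growing with $\kappa$. The bound for Method 2 on them is local and concerns regular source terms. The lower bound applies to iterations built from the residual (3), and does not cover one-step iterations on the full system (4). It remains open whether the same separation holds for the LCP, and whether Method 2 has a global polynomial rate on all row-$\mathcal W$ problems when $\ell\ge2$.
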